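# How many stimuli does it take to move the minimum of information inside?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stimulus $S$ takes $n$ values, and each of $l$ neurons $R_i$ has $m$ response levels. We minimise $I(S:R_1,\dots,R_l)$ with the marginals $P_{S,R_i}$ fixed, and ask whether the minimum is attained in the interior of the domain. For $n=l=m=2$, Huang found the discriminant that decides this, and showed that interior minima occupy $2/3$ of the marginals.

For two binary neurons we find the discriminant for every $n$. We also find the exact proportion of interior minima under the uniform measure on the polytope of marginals. It is $7/8$ for $n=3$, $15/16+\pi^2/700$ for $n=4$, and $1-(27/64)^{n+o(n)}$ asymptotically. For fixed $m$ and $l\to\infty$, we determine the proportion up to $o(1)$ for all $n\ge b^l$, where $b<m^2$ is a constant. In this range it jumps from $0$ to $1$ at an explicit threshold. For binary neurons one can take $b=3.4$, and the threshold is $n\sim\frac{8\log 2}{9}\,4^l/l$.

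## 1 Introduction: interior versus boundary

Suppose that several neurons are recorded one at a time. The recordings determine how each neuron responds to the stimulus, but leave their correlations open. Among the compatible joint distributions, some carry the least information about the stimulus. Can such a distribution use every response pattern, or must it forbid some patterns altogether?

This minimisation is an instance of the minimum information principle of Globerson and Tishby [GT04]. Its value is the union information of Griffith and Koch [GK14], and for two neurons it defines the information decomposition of Bertschinger et al. [BRO+14]. Rauh, Schünemann and Jost [RSJ21] studied the location of the minimiser for two neurons. They solved the all-binary model and estimated the frequency of interior minima for binary $S$ by simulation.

Huang [Hua23, Theorem 2.17, Corollary 2.19] then described the all-binary region of interior minima by four lines and computed its relative volume, $2/3$. For more stimuli, that paper gives a necessary condition for a boundary minimum. It leaves discriminants and volumes of larger models open, as well as the all-binary volume under the uniform measure on joint distributions. We know of no later work that settles these questions.

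Write $V_m(n,l)$ for the proportion of the polytope of marginals on which an interior minimiser exists, so that Huang's result reads $V_2(2,2)=2/3$. In Section 2.2 we show that $V_2(2,l)=2/(l+1)$. In Section 2.3 we give the discriminant for two binary neurons and any number of stimuli, together with a formula for $V_2(n,2)$. We also identify the simulated all-binary value $77.6\%$ of [RSJ21] as $178/15-16\log2$.

Section 2.4 contains the main result. For fixed $m$, large $l$ and $n\ge b^l$, the volume $V_m(n,l)$ has a sharp transition at
$$n_c=\frac{2\log m}{(m-1/m)^2}\cdot\frac{m^{2l}}{l},\tag{1.1}$$
and we determine the shape of the transition. Up to a logarithm, $n_c$ is the *square* of the number of response patterns. The range $n<b^l$, exponentially far below $n_c$, is not covered by this theorem. The longer proofs are in the appendices.

## 2 The landscape and its minimum

### 2.1 Over the correlation domain

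**Set up and convention.** Logarithms are natural, and $n,l,m\ge2$. There are $M=m^l$ response patterns $r=(r_1,\dots,r_l)$. The letter $P$ denotes a family of strictly positive marginals $P_{S,R_i}$ with a common prior $p_s=P(S=s)$. The *correlation domain* $\Delta_P$ is the polytope of joint distributions with these marginals. Its relative interior consists of its strictly positive points, and $I(Q)=I_Q(S:R_1,\dots,R_l)$ is convex on it.

**Definition 1.** We call $P$ *interior* if $I$ has a strictly positive minimiser on $\Delta_P$. We let $V_m(n,l)$ be the probability that $P$ is interior when the vector $(P(s,r_i))_{s,i,r_i}$ is uniform on the polytope of all such vectors.

Under this measure the $nl$ conditionals $P_{R_i|S=s}$ are independent and uniform on their simplices. The prior is independent of them and is Dirichlet with all parameters equal to $\alpha=l(m-1)+1$, because the change of variables has Jacobian $\prod_sp_s^{l(m-1)}$. Huang takes the prior uniform on its simplex instead. For $n=2$ the prior is irrelevant, by Proposition 2.2.

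We use the known optimality conditions in the following form (see [GT04, Section 2] and [RSJ21, Remark 3.2]).

**Lemma 2.1.** *Let $w_s(r)=\prod_iw_{s,i}(r_i)$ be products of positive functions with $\sum_sw_s(r)\le1$ for all $r$. If some $Q\in\Delta_P$ satisfies*
$$Q(s,r)=Q(r)w_s(r)\quad\text{for all }s,r,\tag{2.1}$$
*then the minimisers are exactly the points of $\Delta_P$ satisfying (2.1). Conversely, for a strictly positive minimiser $Q$, the functions $w_s(r)=Q(s|r)$ have this product form.*

*Proof.* For $Q\in\Delta_P$,
$$I(Q)=\sum_{s,r}Q(s,r)\log\frac{w_s(r)}{p_s}+\sum_{s,r}Q(s,r)\log\frac{Q(s,r)}{Q(r)w_s(r)}.$$
The first sum is constant on $\Delta_P$. The second is a divergence from a measure of mass at most one, so it is nonnegative and vanishes exactly under (2.1). At a positive minimiser, Lagrange's condition says that $\log Q(s|r)$ is a sum of functions of the pairs $(s,r_i)$. ∎

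### 2.2 Binary stimulus model

For $l=2$, the criterion below is essentially [RSJ21, Theorem 4.1].

**Proposition 2.2.** *Let $n=2$. Then $P$ is interior if and only if, for some $i$, every $P_{R_j|S}$ with $j\ne i$ is obtained from $P_{R_i|S}$ through a strictly positive channel. Consequently $V_2(2,l)=2/(l+1)$.*

*Proof.* At a positive minimiser, both $w_1$ and $1-w_1$ are products. If $w_1$ depended on two coordinates, then $1-w_1$ would have a nonzero $2\times2$ minor in those coordinates. So $Q(s|r)$ depends on a single $r_i$, and the $Q(r_j|r_i)$ are the required channels. Conversely, applying such channels independently to $R_i$ gives a positive point of $\Delta_P$ with $I=I(S:R_i)$, which is minimal.

Let $m=2$ and $\delta_i=|\det P_{R_i|S}|$. The conditionals obtainable from $P_{R_i|S}$ fill a parallelogram of area $\delta_i$ in the unit square. Since $\delta_i$ has density $2(1-\delta)$, neuron $i$ satisfies the criterion with probability $\mathbb E\delta_i^{l-1}=2/(l(l+1))$. These $l$ events are almost surely disjoint, because a positive channel strictly decreases a nonzero $\delta_i$. ∎

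### 2.3 Discriminants and volumes for two binary neurons

Here $l=m=2$, and the neurons are $X$ and $Y$. For each of the four states $(x,y)$, put
$$A_s=P(s,x),\qquad C_s=P(s,y),\qquad B_s=p_s-A_s-C_s,$$
and let $A,B,C$ be their sums over $s$. If $X\perp S$ and $Y\perp S$, the product distribution is an interior minimiser. The next theorem covers every other case.

**Theorem 2.3.** *Suppose that $X$ and $Y$ are not both independent of $S$. Then $P$ fails to be interior if and only if, for some state $(x,y)$, either all $B_s$ vanish, or*
$$B_s>0\ \text{ for all }s\qquad\text{and}\qquad\sum_{s=1}^n\frac{A_sC_s}{B_s}\le\frac{AC}{B}.\tag{2.2}$$

*Proof.* By [RSJ21, Lemma 3.3], a minimiser that vanishes at one $(s,x,y)$ vanishes at $(s',x,y)$ for all $s'$. The points of $\Delta_P$ give the cells $(x,y),(x,\bar y),(\bar x,y),(\bar x,\bar y)$ the masses
$$t_s,\qquad A_s-t_s,\qquad C_s-t_s,\qquad B_s+t_s.$$
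So a boundary minimiser must be the point $Q^{xy}$ with $t=0$, for a state at which all $B_s\ge0$.

If all $B_s=0$, then $Y$ is a function of $X$ under $Q^{xy}$, which is therefore a minimiser. Otherwise put $a_s=A_s/A$, $b_s=B_s/B$ and $c_s=C_s/C$. For a probability vector $\tau$, the one-sided derivative of $I$ at $Q^{xy}$ along $t=\varepsilon\tau$ is
$$\sum_s\tau_s\log\frac{\tau_sb_s}{a_sc_s}.$$
It takes the value $-\infty$ for some $\tau$ if some $b_s=0$. If all $b_s>0$, its minimum over $\tau$ is $-\log\sum_sa_sc_s/b_s$. By convexity, $Q^{xy}$ is a minimiser exactly under the stated conditions.

It remains to show that a minimiser $Q^{xy}$ cannot coexist with a positive minimiser $Q$. If it did, Lemma 2.1 would give
$$(Q-Q^{xy})(s,r)=(Q-Q^{xy})(r)\,Q(s|r).$$
The left side is $\pm t_s$, with $t_s>0$ and a sign depending only on $r$. Thus $Q(s|r)=t_s/\sum_{s'}t_{s'}$ for every $r$, so $S\perp(X,Y)$, contrary to the assumption. ∎

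**Example 2.4.** For $n=2$, the last inequality in (2.2) factors as
$$\Big(\frac{A_1}{B_1}-\frac{A_2}{B_2}\Big)\Big(\frac{C_1}{B_1}-\frac{C_2}{B_2}\Big)\le0.\tag{2.3}$$
The prior cancels. With the conditionals for one stimulus fixed, each factor vanishes on a line through a corner of the unit square. These are Huang's four lines.

To state the volume, set $g(z)=\pi\cot\pi z$ and
$$\varphi(x)=\frac{1-e^x+xe^x}{(1-e^x)^2},\qquad\psi(x)=\frac{e^x}{(1-e^x)^2},\qquad U(z)=\frac1{z^2\prod_{i=1}^{n-1}(z+i)(z-i)^2}.$$
For $1\le j\le n$, let
$$L_j(z)=\operatorname{Res}_{x=0}\,e^{zx}\varphi(x)^{n-j}\psi(x)^j.$$
This is a polynomial of degree $2j-1$ with rational coefficients.

**Theorem 2.5.** *For every $n\ge2$ we have $V_2(n,2)=1-2^{2-n}q_n$, where*
$$q_n=-\big((n-1)!\big)^3\sum_{k\ge n}\operatorname{Res}_{z=k}\Big[U(z)\sum_{j=1}^n\binom njL_j(z)\frac{g^{(j)}(z)}{g'(z)}\Big].\tag{2.4}$$
*In particular,*
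$$V_2(2,2)=\frac23,\qquad V_2(3,2)=\frac78,\qquad V_2(4,2)=\frac{15}{16}+\frac{\pi^2}{700}.$$
*Moreover, $(1-V_2(n,2))^{1/n}\to27/64$ as $n\to\infty$.*

**Proposition 2.6.** *If the joint distribution of binary $S,X,Y$ is uniform on the $7$-simplex, then its marginals are interior with probability $\frac{178}{15}-16\log2=0.7763\ldots$*

The proofs are in Appendices B.2 and B.3.

### 2.4 Large populations

Let $\Phi$ be the standard normal distribution function, let $|p|=(\sum_sp_s^2)^{1/2}$, and put
$$\sigma^2=\sum_{d=1}^l\binom ld\frac{(m^2-1)^d}{(1+md)^2}.$$
Concentration of the binomial law with parameters $l$ and $1-m^{-2}$ gives
$$\sigma\sim\frac{M}{l(m-1/m)}\qquad(l\to\infty).\tag{2.5}$$

**Theorem 2.7.** *For each $m\ge2$ there is $b\in(1,m^2)$, which can be taken to be $3.4$ when $m=2$, with the following property. Let $n\ge b^l$, fix a prior with $\max_sp_s\le4(\log n)/n$, and draw the conditionals $P_{R_i|S=s}$ independently and uniformly. Then, as $l\to\infty$,*
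$$\mathbb P(P\text{ is interior})=\Phi\Big(\frac1{\sigma|p|}\Big)^M+o(1),$$
*uniformly over such $n$ and $p$.*

**Corollary 2.8.** *With $m$ and $b$ as above, as $l\to\infty$ and uniformly in $n\ge b^l$,*
$$V_m(n,l)=\Phi\Big(\frac1\sigma\sqrt{\frac{\alpha n}{\alpha+1}}\Big)^M+o(1).$$
*Hence, for fixed $\varepsilon>0$ and $n_c$ as in (1.1),*
$$V_m(n,l)\to\begin{cases}1&\text{if }n\ge(1+\varepsilon)n_c,\\0&\text{if }b^l\le n\le(1-\varepsilon)n_c.\end{cases}$$
*If the prior is instead drawn uniformly from its simplex, the same statements hold with $\alpha=1$ and with threshold $2n_c$.*

The proofs are in Appendix B.1. In outline, we write the response distribution of a minimiser as $Q(r)=(1+f(r))/M$. The linearised optimality equations have a solution that is nearly a Gaussian field of variance $\sigma^2|p|^2$. We show that, up to an event of vanishing probability, $P$ is interior exactly when this field stays above $-1$.

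The difficulty is that $f$ has values of order one near the threshold, so the linearisation needs justification. It works because each stimulus sees only the multi-affine extension of $f$ near one point of a product of simplices. At those points the extension is exponentially small.

## 3 Open questions and discussion

**Few stimuli.** We expect that $V_m(n,l)\to0$ throughout $2\le n<b^l$. Proposition 2.2 proves this for $n=m=2$. Our proof of Theorem 2.7 needs every single stimulus to have small influence on the minimiser, so the remaining range calls for another argument.

**Many response levels.** The constants in Theorem 2.7 depend on $m$. Formally setting $l=2$ and letting $m\to\infty$ in (1.1) suggests a threshold at $m^2\log m$ stimuli. We have not proved this.

**Further discriminants.** For two binary neurons, one missing pattern determines the whole distribution, which is why (2.2) is so simple. This fails for three neurons, and we do not know the discriminant there when $n\ge3$.

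## A Extra lemmas

These lemmas are used for Theorem 2.7. Throughout, $m$ is fixed, $l$ is large, and the positive constants $c,C,C_0$ depend only on $m$. We write $u\lesssim v$ for $u\le C(\log n)^Cv$. Since $n\ge b^l$, this notation absorbs powers of $l$. "With high probability" means with probability $1-o(1)$, uniformly in $n$ and $p$.

### A.1 Coordinates and norms

Identify the response levels with vectors $v_1,\dots,v_m\in\mathbb R^{m-1}$ satisfying $v_x\cdot v_y=m\delta_{xy}-1$. Let $T$ be their convex hull. A point $z\in T$ is the mean of the distribution that gives $v_x$ the mass $(1+z\cdot v_x)/m$. The covariance matrix $\Sigma(z)$ of this distribution is polynomial in $z$. For $z$ uniform on $T$,
$$\mathbb Ez=0,\qquad\mathbb Ezz^\top=\frac{\mathrm{Id}}{m+1},\qquad\mathbb E\Sigma(z)=\frac{m\,\mathrm{Id}}{m+1}.$$
The conditionals are thus encoded by $\omega=(\mu_1,\dots,\mu_n)$, where the $\mu_s$ are independent and uniform on $T^l$.

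Let $\mathcal F$ be the space of functions on patterns, extended multi-affinely by
$$f(z)=\frac1M\sum_rf(r)\prod_i(1+z_i\cdot r_i).$$
Give it the Euclidean norm $\|f\|^2=\mathbb Ef(\mu)^2$, with $\mu$ uniform on $T^l$. The homogeneous parts $\mathcal F_d$ of degree $d$ are orthogonal. Put $\mathcal F_+=\bigoplus_{d\ge1}\mathcal F_d=\{f:f(0)=0\}$.

In each factor, the constant $1$ and the coordinates of $\sqrt{m+1}\,z_i$ are orthonormal. This identifies $\mathcal F$ with $(\mathbb R^m)^{\otimes l}$, and
$$f(z)=\langle f,K_z\rangle,\qquad K_z=\bigotimes_i(1,\sqrt{m+1}\,z_i).$$
Write $K(z)=\|K_z\|^2=\prod_i(1+(m+1)|z_i|^2)$. At a pattern, $K(r)=M^2$.

We need two more norms:
$$\|f\|_*=\max_{|e_i|=1}|\langle f,e_1\otimes\dots\otimes e_l\rangle|,\qquad\|f\|_\mu^2=\sum_\beta l^{-|\beta|}|\partial^\beta f(\mu)|^2,$$
where $\beta$ runs over multi-indices. Clearly $\|f\|_*\le\|f\|$, and $|f(z)|\le\sqrt{K(z)}\,\|f\|_*$ for real $z$.

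The group $\mathcal G=(S_m)^l$ relabels response levels. It acts orthogonally on $T^l$ and on $\mathcal F$, transitively on patterns, and on $\omega$ by acting on all $\mu_s$ simultaneously. All constructions below commute with this action.

**Lemma A.1.** *For $\mu\in T^l$ and $f\in\mathcal F$,*
$$\|f\|_\mu\le C_0\sqrt{K(\mu)}\,\|f\|_*,\qquad\mathbb E\|f\|_\mu^2\le C\|f\|^2,\tag{A.1}$$
$$|f(\mu+h)|\le e^{l|h|^2/2}\|f\|_\mu,\qquad\|f\|_{\mu+h}\le e^{l|h|}\|f\|_\mu.\tag{A.2}$$
*In (A.2), $f$ and $h$ may be complex.*

*Proof.* For a standard Gaussian vector $Z$ we have $\|f\|_\mu^2=\mathbb E_Zf(\mu+Z/\sqrt l)^2$ and $\mathbb E_ZK(\mu+Z/\sqrt l)\le e^{m^2}K(\mu)$. This gives the first bound. Averaging $\|f\|_\mu^2$ over $\mu$ gives $\sum_d(1+\frac{m+1}l)^d\|f_d\|^2$, where $f_d\in\mathcal F_d$ are the components of $f$. This gives the second.

Taylor's formula and Cauchy–Schwarz give $|f(\mu+h)|^2\le\|f\|_\mu^2\prod_i(1+l|h_i|^2)$. Finally, translation by $h_i$ acts on the weighted Taylor coefficients with norm at most $1+\sqrt l\,|h_i|$, and $\sum_i|h_i|\le\sqrt l\,|h|$. ∎

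### A.2 The quadratic part

Let $\kappa=1+(m+1)|z|^2$ with $z$ uniform on $T$. Since $\kappa<m^2$ almost surely, $\mathbb E(\kappa/m^2)^t\to0$ as $t\to\infty$. We can therefore fix $t>1$ and $b\in(1,m^2)$ with $\mathbb E\kappa^t<b^{t-1}$. For $m=2$, take $t=5$:
$$\mathbb E\kappa^5=1+5+18+\tfrac{270}7+45+\tfrac{243}{11}<130<3.4^4.$$
For $n\ge b^l$ it follows that $\mathbb EK(\mu)^t\le n^{\theta(t-1)}$, with a fixed $\theta\in(0,1)$. Put
$$\gamma=\frac{(1-\theta)(t-1)}{4t+2},\qquad\eta=n^{-\gamma}.$$
Call $\mu$ *tame* if it lies in the interior of $T^l$ and $K(\mu)\le n\eta^4$. Markov's inequality gives
$$n\,\mathbb P(\mu\text{ not tame})\le\eta^2,\qquad\mathbb E[K(\mu);\,\mu\text{ not tame}]\le\eta^2.\tag{A.3}$$

Define the positive semidefinite form
$$H_\mu(f,k)=f(\mu)k(\mu)+\sum_i\nabla_if(\mu)^\top\Sigma(\mu_i)\nabla_ik(\mu),$$
where $\mu_i$ here is the $i$th block of $\mu$. We identify forms with operators, and write $H=\mathbb EH_\mu$ and $H_\omega=\sum_sp_sH_{\mu_s}$. The gradient $\nabla_if$ does not depend on the $i$th block, and $\sum_i\mathbb E|\nabla_if|^2=\sum_dd(m+1)\|f_d\|^2$. Hence $H$ acts on $\mathcal F_d$ as multiplication by $1+md$.

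**Lemma A.2.** *With high probability, $\omega$ lies in the $\mathcal G$-invariant set $\Omega$ on which all $\mu_s$ are tame and*
$$\|H_\omega-H\|\le\eta,\qquad\sum_sp_s\|k\|_{\mu_s}^2\le C\|k\|^2\quad\text{for all }k\in\mathcal F.\tag{A.4}$$

*Proof.* We use the matrix Bernstein inequality [Tro12, Theorem 1.4]. For independent centred symmetric $M\times M$ matrices with $\|Z_s\|\le L$ and $\|\sum_s\mathbb EZ_s^2\|\le v$, it gives
$$\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge u\Big)\le2M\exp\Big(-\frac{u^2}{2v+2Lu/3}\Big).$$

Since $H_\mu(f,f)\le ml\|f\|_\mu^2$, (A.1) gives $\|H_\mu\|\lesssim K(\mu)$. The positive semidefinite operators $p_sH_{\mu_s}1_{\mu_s\text{ tame}}$ thus have norm $\lesssim\eta^4$, and their means sum to at most $H$. After centring them we may take $L,v\lesssim\eta^4$, and the bound tends to zero for $u=\eta/2$. By (A.3), the truncation changes the sum with probability $o(1)$, and changes its mean by $\lesssim\eta^2$. The same argument applies to the form $\|k\|_\mu^2$, whose mean is bounded by (A.1). ∎

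### A.3 The equation for one stimulus

Put $\chi(u)=\min\{1,(2-u)_+\}$ and $\|k\|_{\mu,\mu'}=\|k\|_\mu+\|k\|_{\mu'}$.

**Lemma A.3.** *For $\mu\in T^l$ and $\|f\|_\mu\le2\eta$, the system*
$$\mu_i=z_i+\Sigma(z_i)\frac{\nabla_if(z)}{1+f(z)},\qquad i=1,\dots,l,\tag{A.5}$$
*has a solution $z=z(\mu,f)$ with $1+f(z)>0$ and the following properties.*

*(1) If $\mu$ is in the interior of $T^l$, so is $z$. The signed weights*
$$\frac{1+f(r)}M\cdot\frac{\prod_i(1+z_i\cdot r_i)}{1+f(z)}$$
*have total mass $1$ and mean $\mu$.*

*(2) Define a linear functional of $k$ by*
$$N_\mu(f)[k]=\chi\big(\|f\|_\mu/\eta\big)\Big(\frac{k(z)}{1+f(z)}-k(\mu)+H_\mu(f,k)\Big),$$
*with $N_\mu(f)=0$ when $\|f\|_\mu>2\eta$. For all $f,f',k\in\mathcal F$ and $\mu,\mu'\in T^l$,*
$$|N_\mu(f)[k]-N_\mu(f')[k]|\lesssim\eta\|f-f'\|_\mu\|k\|_\mu,\tag{A.6}$$
$$\begin{aligned}|k(\mu)-k(\mu')|&\lesssim|\mu-\mu'|\,\|k\|_{\mu,\mu'},\\|H_\mu(f,k)-H_{\mu'}(f,k)|&\lesssim|\mu-\mu'|\,\|f\|_{\mu,\mu'}\|k\|_{\mu,\mu'},\\|N_\mu(f)[k]-N_{\mu'}(f)[k]|&\lesssim\eta^2|\mu-\mu'|\,\|k\|_{\mu,\mu'}.\end{aligned}\tag{A.7}$$

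*Proof.* Fix $\nu\in T^l$, and allow complex $\mu,f$ with $|\mu-\nu|<l^{-2}$ and $\|f\|_\nu<l^{-2}$. Note that $2\eta$ is much smaller than $l^{-2}$. On the complex ball $|z-\nu|\le\frac12l^{-1/2}$, (A.2) and Cauchy's estimates give
$$|f|\le2l^{-2},\qquad|\nabla f|\le Cl^{-3/2},\qquad\|\nabla^2f\|\le Cl^{-1}.$$
So $z\mapsto\big(\mu_i-\Sigma(z_i)\nabla_if(z)/(1+f(z))\big)_i$ is a contraction of this ball. Its iterates from $z=\mu$ converge uniformly to a solution of (A.5). This solution is holomorphic in $(\mu,f)$, real for real data, and independent of $\nu$.

(1) For each vertex $v$ and any vector $u$,
$$1+v\cdot(z_i+\Sigma(z_i)u)=(1+v\cdot z_i)\big(1+(v-z_i)\cdot u\big).$$
Indeed, the two sides, as weights on the vertices, have the same mass and first moment. For $u=\nabla_if(z)/(1+f(z))$ the last factor is positive. Thus $1+v\cdot z_i$ and $1+v\cdot\mu_i$ have the same sign. The weights in (1) have mass $1$ by the definition of $f(z)$. Since $f$ is affine in each block, their mean of $r_i-z_i$ is $\Sigma(z_i)u=\mu_i-z_i$.

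(2) On the complex domain above, $k(z)/(1+f(z))$ is bounded by $4\|k\|_\nu$. By (A.5), its Taylor polynomial of degree one in $f$ is $k(\mu)-H_\mu(f,k)$. Let $\rho$ be the remainder. At $\mu=\nu$ and $\|f\|_\mu\le2\eta$, Cauchy's estimates give
$$|\rho|+|\nabla_\mu\rho|\lesssim\eta^2\|k\|_\mu,\qquad|\partial_f\rho[h]|\lesssim\eta\|h\|_\mu\|k\|_\mu.$$
The cutoff is $\eta^{-1}$-Lipschitz in $f$ for $\|\cdot\|_\mu$, which gives (A.6). It is $2l$-Lipschitz in $\mu$, because $\log\|f\|_\mu$ is $l$-Lipschitz by (A.2).

Therefore $k(\mu)$, $H_\mu(f,k)$ and $N_\mu(f)[k]$, as well as their local Lipschitz constants in $\mu$, are $\lesssim\|k\|_\mu$, $\lesssim\|f\|_\mu\|k\|_\mu$ and $\lesssim\eta^2\|k\|_\mu$ respectively. If $|\mu-\mu'|\le1/l$, integrate along the segment and use (A.2). Otherwise use the triangle inequality. This proves (A.7). ∎

### A.4 Concentration with symmetry

The uniform measure on $T$ is a bounded perturbation of a Gaussian restricted to a convex set, so it satisfies a logarithmic Sobolev inequality. By tensorisation and Herbst's argument [Led01, Chapter 5], every $\Lambda$-Lipschitz real function $F$ on $T^{ln}$ satisfies
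$$\mathbb P(|F-\mathbb EF|>u\Lambda)\le2e^{-cu^2}.\tag{A.8}$$
We combine this with the standard net argument for tensor norms.

**Lemma A.4.** *Let $\Omega_0$ be $\mathcal G$-invariant with $\mathbb P(\Omega_0)\ge1/2$. Let $F:\Omega_0\to\mathcal F_+$ be equivariant, with $\|F(\omega)-F(\omega')\|_*\le\Lambda|\omega-\omega'|$. Then $\mathbb P(\omega\in\Omega_0,\ \|F(\omega)\|_*>l\Lambda)\to0$.*

*Proof.* The conditional mean $\mathbb E[F\mid\Omega_0]$ is an invariant element of $\mathcal F_+$, hence zero. For a unit product tensor $e$, extend $\langle F,e\rangle$ to a $\Lambda$-Lipschitz function on $T^{ln}$. Its conditional mean on $\Omega_0$ is zero, so its mean is $O(\Lambda)$ by (A.8). Its modulus therefore exceeds $l\Lambda/2$ with probability at most $Ce^{-cl^2}$.

Take a $1/(2l)$-net of the unit sphere of $\mathbb R^m$ with at most $(5l)^m$ points. Replacing the factors of $e$ one at a time shows that $\|F\|_*$ is at most twice the maximum of $|\langle F,e\rangle|$ over products of net points. The union bound $(5l)^{ml}Ce^{-cl^2}$ tends to zero. ∎

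### A.5 Extremes of the linear solution

Let $f^1=H^{-1}\sum_sp_s(K_{\mu_s}-1)\in\mathcal F_+$.

**Lemma A.5.** *Uniformly in $u\in\mathbb R$,*
$$\mathbb P\big(\min_rf^1(r)\ge-u\sigma|p|\big)=\Phi(u)^M+o(1).$$
*For any fixed $c>0$, changing $u$ by at most $e^{-cl}(1+|u|)$ changes $\Phi(u)^M$ by $o(1)$.*

*Proof.* We have $f^1(r)=\sum_sp_s\xi_r(\mu_s)$, where $\xi_r=H^{-1}(K_r-1)$. Here $\|\xi_r\|=\sigma$, so $|\xi_r(\mu)|\le\sigma\sqrt{K(\mu)}$.

Let $r,r'$ differ in $j$ places. The identity $(1+md)^{-2}=\int_0^1x^{md}\log(1/x)\,dx$ gives
$$\langle\xi_r,\xi_{r'}\rangle=\int_0^1\Big[\big(1+(m^2-1)x^m\big)^{l-j}\big(1-(m+1)x^m\big)^j-1\Big]\log\frac1x\,dx.$$
If $x^m\le1/(m+1)$, the product lies in $[0,M]$. Otherwise $|1-(m+1)x^m|\le(1+(m^2-1)x^m)/m$. Hence
$$|\langle\xi_r,\xi_{r'}\rangle|\le m^{-j}(\sigma^2+1)+M+1.$$

Replace $\xi_r(\mu)$ by $\xi_r(\mu)1_{\mu\text{ tame}}$. With high probability this leaves $f^1$ unchanged. The new variables are centred, because $\sum_r\xi_r=0$ and $\mathcal G$ is transitive. By (A.3) and (2.5), they have a common variance $\tilde\sigma^2=\sigma^2(1+O(\eta^2))$, and their correlations satisfy
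$$|\varrho_{rr'}|\le m^{-j}+e^{-cl}.$$

We now use [CCK17, Proposition 2.1]. Let $X_1,\dots,X_n\in\mathbb R^M$ be independent and centred, with coordinates bounded by $L$, and suppose that $n^{-1/2}\sum_sX_s$ has unit coordinate variances. Then its probabilities of rectangles differ from those of the centred Gaussian with the same covariance by at most $C(L^2\log^7(Mn)/n)^{1/6}$. For
$$X_{s,r}=\frac{\sqrt n\,p_s}{\tilde\sigma|p|}\,\xi_r(\mu_s)1_{\mu_s\text{ tame}}$$
we have $L^2\lesssim n\eta^4$, so the error is $o(1)$.

Let $Z$ be that Gaussian vector. Its correlations are at most $2/3$ in modulus, so the normal comparison lemma [LLR83, Section 4.2] gives
$$\big|\mathbb P(\min_rZ_r\ge-u)-\Phi(u)^M\big|\le C\sum_{r\ne r'}|\varrho_{rr'}|\,e^{-u^2/(1+|\varrho_{rr'}|)}.$$
Define $u_0>0$ by $e^{-u_0^2/2}=l/M$, and first let $u\ge u_0$. For a small fixed $\delta>0$, at most $M^{1.1}$ pairs have $j\le\delta l$, and each contributes at most $(l/M)^{1.2}$. The other pairs have exponentially small correlation and contribute $O(l^2e^{-cl})$ in total. So the sum is $o(1)$. Since $M(1-\Phi(u_0))\to\infty$, both probabilities are $o(1)$ for $u\le u_0$, by monotonicity.

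Finally, $\Phi^M$ is $o(1)$ below $u_0$, is $l$-Lipschitz above $u_0$, and is $1-o(1)$ above $l$. This proves the second assertion, which also lets us replace $\tilde\sigma$ by $\sigma$. ∎

## B Proofs

### B.1 Proof of Theorem 2.7 and Corollary 2.8

**Step 1: two auxiliary problems.** For $\omega\in\Omega$ and $f,k\in\mathcal F_+$, put $N_\omega=\sum_sp_sN_{\mu_s}$ and
$$G_\omega(f)[k]=-\sum_sp_sk(\mu_s)+H_\omega(f,k)-N_\omega(f)[k].$$
On $\mathcal F_+$ we have $H\ge3$. By (A.4) and (A.6), $G_\omega$ is Lipschitz and
$$\big(G_\omega(f)-G_\omega(f')\big)[f-f']\ge\|f-f'\|^2.\tag{B.1}$$
Hence every nonempty closed convex set $\mathcal D\subseteq\mathcal F_+$ contains a unique $f$ with
$$G_\omega(f)[k-f]\ge0\quad\text{for all }k\in\mathcal D.\tag{B.2}$$
Indeed, the solutions are the fixed points of $f\mapsto\operatorname{proj}_{\mathcal D}(f-\varepsilon G_\omega(f))$, which is a contraction for small $\varepsilon$.

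Let $f^\circ$ be the solution for $\mathcal D=\mathcal F_+$, so that $G_\omega(f^\circ)=0$. Let $f^\dagger$ be the solution for $\mathcal D=\{f\in\mathcal F_+:\min_rf(r)\ge-1\}$. By uniqueness, both are equivariant functions of $\omega$.

**Step 2: the cutoffs are inactive.** Fix either problem, and let $f,f'$ be its solutions at $\omega,\omega'\in\Omega$. Put
$$y=\frac1{C_0\eta\sqrt n},\qquad\lambda=\max\{1,\|f\|_*/y\},$$
and define $\lambda'$ likewise. By (A.1), $\|f\|_\mu\le\lambda\eta$ at every tame $\mu$.

By (B.1) and (B.2),
$$\|f-f'\|^2\le\big(G_{\omega'}(f)-G_\omega(f)\big)[f-f'].$$
Cauchy–Schwarz, (A.4) and the bound on $p_s$ give
$$\sum_sp_s|\mu_s-\mu'_s|\,\|k\|_{\mu_s,\mu'_s}\lesssim n^{-1/2}|\omega-\omega'|\,\|k\|.\tag{B.3}$$
Together with (A.7), these yield
$$\|f-f'\|\lesssim\lambda n^{-1/2}|\omega-\omega'|.\tag{B.4}$$

Rescaling removes the factor $\lambda$. Since $\|f'\|_*\le\lambda'y$ and $|\lambda-\lambda'|\le\|f-f'\|_*/y$,
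$$\Big\|\frac f\lambda-\frac{f'}{\lambda'}\Big\|_*\le\frac{\|f-f'\|_*+y|\lambda-\lambda'|}\lambda\le\frac{2\|f-f'\|}\lambda\lesssim n^{-1/2}|\omega-\omega'|.$$
By Lemma A.4, $\|f/\lambda\|_*\lesssim n^{-1/2}$ with high probability. This bound is smaller than $y$, whereas $\lambda>1$ would force $\|f/\lambda\|_*=y$. So the invariant set $\Omega'\subseteq\Omega$ on which $\lambda=1$ for both problems has probability $1-o(1)$. On $\Omega'$, both solutions satisfy $\|f\|_{\mu_s}\le\eta$ for every $s$.

**Step 3: return to mutual information.** Let $\omega\in\Omega'$, $f=f^\dagger$ and $z_s=z(\mu_s,f)$. Set
$$w_s(r)=p_s\frac{\prod_i(1+z_{s,i}\cdot r_i)}{1+f(z_s)},\qquad w=\sum_sw_s,\qquad Q(s,r)=\frac{1+f(r)}M\,w_s(r).$$
By Lemma A.3(1), each $w_s$ is a product of positive functions and $Q\in\Delta_P$. As the cutoffs equal one,
$$G_\omega(f)[k]=-\frac1M\sum_rk(r)w(r).$$
Thus (B.2) says that $(1+f)/M$ maximises the mean of $w$ among all probability vectors on patterns. That mean is the total mass of $Q$, namely $1$. Hence $w\le1$, with equality wherever $f(r)>-1$. It follows that $Q$ satisfies (2.1) and is a minimiser.

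If $\min_rf^\circ(r)>-1$, then $f^\dagger=f^\circ$ by uniqueness, and $Q$ is strictly positive. Conversely, suppose that some minimiser is strictly positive. It satisfies (2.1), and summing over $s$ gives $w\equiv1$. Then $G_\omega(f^\dagger)=0$ on $\mathcal F_+$, so again $f^\dagger=f^\circ$. On $\Omega'$ we have proved
$$\min_rf^\circ(r)>-1\ \Longrightarrow\ P\text{ is interior}\ \Longrightarrow\ \min_rf^\circ(r)\ge-1.\tag{B.5}$$

**Step 4: linearisation.** As an identity of functionals on $\mathcal F_+$, the equation $G_\omega(f^\circ)=0$ reads
$$H(f^\circ-f^1)=(H-H_\omega)f^\circ+N_\omega(f^\circ).$$
Compare the right side at $\omega,\omega'\in\Omega'$. Changing $f^\circ$ alone changes it by $\lesssim\eta\|f^\circ(\omega)-f^\circ(\omega')\|$, by (A.4) and (A.6). Changing $\omega$ alone changes it by $\lesssim\eta n^{-1/2}|\omega-\omega'|$, by (A.7), (B.3) and the bound $\|f^\circ\|_\mu\le\eta$ at tame points.

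By (B.4), the equivariant map $f^\circ-f^1$ therefore has Lipschitz constant $\lesssim\eta n^{-1/2}$ on $\Omega'$. Lemma A.4 gives, with high probability,
$$\max_r|f^\circ(r)-f^1(r)|\le M\|f^\circ-f^1\|_*\lesssim M\eta n^{-1/2}\lesssim\eta\,\sigma|p|,$$
where the last step uses (2.5) and $|p|\ge n^{-1/2}$. The error is thus at most $e^{-cl}\sigma|p|$. Now (B.5) and Lemma A.5 prove Theorem 2.7. ∎

**The corollary.** For any $\alpha\ge1$, write the Dirichlet prior as $p_s=\tau_s/\sum_{s'}\tau_{s'}$, where the $\tau_s$ are independent gamma variables of mean $1$ and variance $1/\alpha$. They satisfy $\mathbb Ee^{\tau_s/2}\le2$. By a union bound and Chebyshev's inequality, with high probability
$$\max_sp_s\le\frac{4\log n}n,\qquad n|p|^2=1+\frac1\alpha+O(n^{-1/3}).$$
Theorem 2.7 and the second assertion of Lemma A.5 give the formula. For positive $u$, $\Phi(u)^M$ tends to $1$ or to $0$ according as $u^2/(2\log M)$ stays above or below $1$ by a fixed margin. Finally, $2\sigma^2\log M\sim n_c$ by (2.5). ∎

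### B.2 Proof of Theorem 2.5

**Reduction.** Fix $(x,y)$. All $B_s$ are positive with probability $2^{-n}$. Given this event, $(A_s,B_s,C_s)_s$ is uniform on a $(3n-1)$-simplex. So the normalised vectors $(a_s),(b_s),(c_s)$ are independent and uniform on the $(n-1)$-simplex.

If (2.2) holds for two states, the midpoint of the two minimisers is a positive minimiser. By Theorem 2.3 this happens only on a null set. Hence
$$V_2(n,2)=1-2^{2-n}q_n,\qquad q_n=\mathbb P(W\le1),\qquad W=\sum_s\frac{a_sc_s}{b_s}.$$

**The residue formula.** Now let $A_s,B_s,C_s$ be independent standard exponentials, with sums $A,B,C$. Then
$$D:=\sum_s\frac{A_sC_s}{B_s}=W\,\frac{AC}B,$$
where $W,A,B,C$ are independent and the last three have the gamma law of shape $n$. Also
$$F(u):=\mathbb Ee^{-uA_1C_1/B_1}=\int_0^\infty\frac{dt}{(1+t)^2(1+ut)}=\varphi(\log u).$$
Computing $\Gamma(z)\,\mathbb ED^{-z}$ in two ways gives, for $0<\Re z<n$,
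$$\frac{\Gamma(z)\Gamma(n-z)^2\Gamma(n+z)}{\Gamma(n)^3}\,\mathbb EW^{-z}=\int_{\mathbb R}e^{zx}\varphi(x)^n\,dx.$$

For $\Im z>0$, move the contour up to $\Im x=(2k+1)\pi$, where the integral is $O(k^ne^{-2\pi k\Im z})$. We have
$$\varphi(x+2\pi ik)=\varphi(x)+2\pi ik\,\psi(x),\qquad g(z)=-\pi i-2\pi i\sum_{k\ge1}e^{2\pi ikz}.$$
Summing the residues at $2\pi ik$, $k\ge1$, shows that the integral equals $-\sum_{j=1}^n\binom njL_j(z)g^{(j)}(z)$. The reflection formula and analytic continuation now give, on the whole strip,
$$\frac{\mathbb EW^{-z}}z=\Gamma(n)^3\,U(z)\sum_{j=1}^n\binom njL_j(z)\frac{g^{(j)}(z)}{g'(z)}.$$

The left side equals $\int_0^\infty\mathbb P(W\le w)w^{-z-1}dw$, and $W$ has no atoms. Each $g^{(j)}/g'$ is a polynomial in $g$, so the right side is $O(|z|^{-n})$ at distance at least $1/4$ from the integers. Apply Mellin inversion at $w=1$ on the line $\Re z=n-\frac12$, and move the line to the right. This proves (2.4).

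**Small values.** At $z=k+\varepsilon$ with $k$ an integer, the polar parts of $g^{(j)}/g'$ for $j=2,3,4$ are
$$-2\varepsilon^{-1},\qquad6\varepsilon^{-2},\qquad-24\varepsilon^{-3}+8\pi^2\varepsilon^{-1}.$$
In each of the following cases $L_n=\binom{z+n-1}{2n-1}$.

For $n=2$ we get $q_2=\sum_{k\ge2}\frac1{3k(k-1)}=\frac13$.

For $n=3$ we have $60L_2=5z^3-5z^2-5z+2$, and partial fractions give
$$q_3=48\sum_{k\ge3}\big[UL_2-(UL_3)'\big](k)=\frac25\sum_{k\ge3}(3k^4+13k^3-20k^2-16k+8)\,U(k)=\frac14.$$

For $n=4$ we have
$$360L_2=15z^3-30z^2-5z+12,\qquad5040L_3=21z^5-35z^4-105z^3+119z^2+84z-36.$$
Summing each term by partial fractions,
$$\begin{aligned}q_4&=216\sum_{k\ge4}\big[12UL_2-24(UL_3)'+12(UL_4)''-8\pi^2UL_4\big](k)\\&=\Big(\frac{\pi^2}{75}-\frac{1523}{15000}\Big)+\frac{68233}{315000}+\frac{17}{126}-\frac{2\pi^2}{105}=\frac14-\frac{\pi^2}{175}.\end{aligned}$$

**The rate.** We have $F(1)=1/2$ and $F'(1)=-1/6$. Define a probability measure by $d\tilde{\mathbb P}=2^ne^{-D}d\mathbb P$, and put $h(w)=\mathbb Ee^{-wAC/B}$. Then
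$$q_n=2^{-n}\,\tilde{\mathbb E}\big[1_{W\le1}/h(W)\big].$$
Under $\tilde{\mathbb P}$ the triples $(A_s,B_s,C_s)$ are still independent and identically distributed. Differentiating
$$\int_{\mathbb R_+^3}e^{-t_1A_1-t_2B_1-t_3C_1-uA_1C_1/B_1}\,dA_1\,dB_1\,dC_1=\frac{F(ut_2/(t_1t_3))}{t_1t_2t_3}$$
shows that $A_1,B_1,C_1$ and $A_1C_1/B_1$ have means $\frac23,\frac43,\frac23$ and $\frac13$ under $\tilde{\mathbb P}$.

Since $W=DB/(AC)$, the delta method shows that $\sqrt n\,(W-1)$ has a nondegenerate centred normal limit. So $\tilde{\mathbb P}(1-\varepsilon\le W\le1)\to1/2$ for fixed $\varepsilon\in(0,1)$. As $h$ decreases, for large $n$,
$$\frac{2^{-n}}{3h(1-\varepsilon)}\le q_n\le\frac{2^{-n}}{h(1)}.$$

With $J(x)=x-1-\log x$, Laplace's method gives
$$-\frac1n\log h(w)\to\min_{x,y,z>0}\Big\{w\frac{xz}y+J(x)+J(y)+J(z)\Big\}.$$
The limit is concave, hence continuous, in $w>0$. The objective is convex in logarithmic coordinates. For $w=1$ it is stationary at $(\frac23,\frac43,\frac23)$, with value $\log\frac{27}{16}$. Thus $q_n^{1/n}\to27/32$, and $(1-V_2(n,2))^{1/n}\to27/64$. ∎

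### B.3 Calculations for Proposition 2.6

The two conditionals $P_{X,Y|S=s}$ are independent and uniform on the $3$-simplex. Fix $(x,y)$. For one stimulus write $A=P(x|s)$, $C=P(y|s)$ and $B=1-A-C$. On the triangle $B>0$, which has mass $1/2$, the pair $(A,C)$ has density $6\min(A,C)$, as in [Hua23, Section 2.4]. In the coordinates $\xi=A/B$ and $\zeta=C/B$, this density becomes
$$\rho(\xi,\zeta)=\frac{6\min(\xi,\zeta)}{(1+\xi+\zeta)^4}.$$
Let $\bar\rho(\xi,\zeta)$ be its integral over $[\xi,\infty)\times[\zeta,\infty)$. By (2.3) and the almost sure disjointness of the four boundary events, the probability we want is
$$1-4\Big(\frac14-2\int\rho\bar\rho\Big)=8\int\rho\bar\rho.$$
For $\xi\le\zeta$,
$$\bar\rho=\int_\xi^\zeta\frac{2u\,du}{(1+u+\zeta)^3}+\int_\zeta^\infty\frac{4u\,du}{(1+2u)^3}=B(1+A)-\frac B{2(1+C-A)}.$$
Using the symmetry in $A$ and $C$, and integrating first with $v=C-A$ fixed, we obtain
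$$8\int\rho\bar\rho=96\int_{\substack{0<A\le C\\A+C<1}}A\,\bar\rho\,dA\,dC=\int_0^1\Big[4(1-v)^3+(1-v)^4-\frac{2(1-v)^3}{1+v}\Big]dv=\frac{178}{15}-16\log2.\qquad∎$$
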